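\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{times}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathsf{1}_n}
\newcommand{\W}{\mathcal{W}}
\newcommand{\uD}{\underline{D}}
\newcommand{\ud}{\underline{\delta}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Event-Triggered Containment\\ for SIS Spreading Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits the stability theorem of Hashimoto, Onoue, Ogura and Ushio
for event-triggered control of the networked susceptible-infected-susceptible
(SIS) model. Their theorem gives a condition on the gains, expressed through a
quadratically constrained optimization problem, under which the infection is
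brought below prescribed thresholds. We prove this containment result by one
entrywise matrix estimate and one scalar integration, without eigenvalue
bounds, convex geometry or an ultimate boundedness theorem. The proof works
under a weaker condition and gives an explicit rate: positive thresholds are
met in finite time, and zero thresholds are approached exponentially. The
original theorem also asserts that the optimization problem is strictly convex
for all admissible gains. We disprove this assertion with a two-node network,
and show that the problem is convex whenever its value is finite.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Feedback control of epidemics on networks adjusts medical resources and contact
restrictions to the observed level of infection; see \cite{survey} for a
survey. A standard setting is the deterministic
susceptible-infected-susceptible (SIS) model \cite{LY}, whose state lists the
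infected fraction of each subpopulation. Continuously updated controllers for
this model have received much attention. For example, \cite{liu} identified
limits on what local proportional feedback can achieve, \cite{wang} designed a
feedback that keeps each node below a given level, and \cite{gracy} studied
decentralized feedback against two competing viruses.

Since public health measures cannot be revised at every instant, Hashimoto,
Onoue, Ogura and Ushio \cite{HOOU} applied \emph{event-triggered} control
\cite{heemels} to the SIS model. Each node holds its inputs until its state has
moved sufficiently far from the last sample. (For a later event-triggered
design for SIRS models, see \cite{ding}.) Their main theorem
\cite[Theorem~1]{HOOU} concerns the maximum $\theta^*$ of a linear Lyapunov
function $V$ over a set $\W$ defined by one quadratic inequality. It makes two
assertions: the epidemic is contained if $\theta^*$ is small enough, and the
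problem defining $\theta^*$ is always strictly convex.

The proof in \cite{HOOU}, which is the only one known to us, derives the first
assertion with the help of the second. It applies Gershgorin's theorem to
identify $\W$ as an ellipsoid, bounds $\dot V$ through a sequence of
componentwise expansions, locates the maximizer on the boundary of the
ellipsoid, and ends with an ultimate boundedness argument. The present paper
makes two contributions:
\begin{enumerate}
\item[(i)] We prove containment directly, with no information on the shape of
$\W$. Only the part of $\W$ in the unit cube enters the hypothesis. Positive
thresholds are met within an explicit time. Zero thresholds, which
\cite{HOOU} interprets as asymptotic stabilization, are approached
exponentially. See Section~\ref{sec:stability}.
\item[(ii)] We show that the strict convexity assertion is false, even under
the hypothesis of the original theorem, and that zero thresholds need not be
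met in finite time. We prove that the original hypothesis does imply
convexity. See Section~\ref{sec:discussion}, on which (i) does not depend.
\end{enumerate}

Our argument owes several things to \cite{HOOU}: the function $V$, the
replacement of each sample by its worst admissible value, the resulting
quadratic bound on $\dot V$, and the passage from $V$ to the thresholds. Linear
Lyapunov functions are also a standard means of bounding positive systems (see,
e.g., \cite[Proposition~8.6]{briat}). The simplification has two sources.
First, we leave the controlled infection rates unexpanded, which reduces the
estimate of $\dot V$ to a single chain with no cubic terms to track. Second, we
require $V$ to decrease only \emph{strictly above} its maximum over $\W$, where
the state lies outside $\W$ by definition. The geometric part of the original
proof serves to treat the level set $V=\theta^*$ itself, and so it can be
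omitted.

Sections~\ref{sec:system} and~\ref{sec:control} recall the model, the objective
and the controller. Section~\ref{sec:stability} contains the theorem and its
proof. Section~\ref{sec:discussion} treats convexity and the counterexamples,
and Section~\ref{sec:conclusion} concludes.

\smallskip
\textit{(Notation and convention):} We write $I_n$ for the identity matrix,
$\one$ for the all-ones vector and $\|\cdot\|_1$ for the $\ell_1$ norm.
Inequalities between vectors or matrices are entrywise, as is the absolute
value $|x|$. For vectors $x,y,z,p,s$, the capitals $X,Y,Z,P,S$ denote the
corresponding diagonal matrices. References to statements in \cite{HOOU} follow
the arXiv version.

We use the following form of the textbook comparison argument (cf.\
\cite{khalil}).

\begin{lemma}\label{lem:scalar}
Let $\varphi:[0,t]\to\mathbb{R}$ be continuous and piecewise $C^1$, and let
$\gamma,c\ge0$. If $\dot\varphi\le-c\varphi$ at all points of differentiability
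where $\varphi>\gamma$, then $\varphi(t)\le\max\{\gamma,e^{-ct}\varphi(0)\}$.
\end{lemma}

\begin{proof}
Suppose that $t>0$ and $\varphi(t)>\gamma$. Take the smallest $\tau\ge0$ such
that $\varphi>\gamma$ on $(\tau,t]$. Integration gives
$\varphi(\tau)\ge e^{c(t-\tau)}\varphi(t)>\gamma$, so continuity forces
$\tau=0$.
\end{proof}

\section{System description and control objective}\label{sec:system}

The setting of this section and the next is that of \cite{HOOU}.

\subsection{Deterministic SIS model}

Let $(\mathcal V,\mathcal E)$ be a directed graph on
$\mathcal V=\{1,\dots,n\}$ with a self-loop at each node. The infected fraction
$x_i$ of node $i$ obeys
\begin{equation}\label{eq:sis}
\dot x_i=-(\ud_i+u_i)x_i
 +(1-x_i)\sum_{j:\,(j,i)\in\mathcal E}(\bar\beta_{ji}-v_{ji})x_j .
\end{equation}
Here $\ud_i>0$ and $\bar\beta_{ji}>0$ are the uncontrolled recovery and
infection rates, and $u_i$, $v_{ji}$ are the inputs. Put
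$\uD=\operatorname{diag}(\ud)$ and $\bar B=[\bar\beta_{ji}]_{i,j}$, with zero
entries for absent edges.

\subsection{Control objective}

Fix nonzero vectors $w_1,\dots,w_M\in\{0,1\}^n$, each selecting a group of
nodes, and thresholds $\bar d_1,\dots,\bar d_M\ge0$. The objective is that each
trajectory starting in $[0,1]^n$ satisfy, for some $t'\ge0$,
\begin{equation}\label{eq:objective}
w_m^\T x(t)\le\bar d_m,\qquad t\ge t',\quad m=1,\dots,M .
\end{equation}
In \cite[Section~2.2]{HOOU}, zero thresholds stand for asymptotic
stabilization. Accordingly, when $\bar d_m=0$ we read the $m$th requirement as
$w_m^\T x(t)\to0$. Example~\ref{ex:two}(c) shows that the containment assertion
would be false without this reading.

\section{Event-triggered control}\label{sec:control}

Node $i$ samples its state at the times $t^i_0=0$ and
\begin{equation}\label{eq:trigger}
t^i_{\ell+1}=\inf\bigl\{t>t^i_\ell:\
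 |x_i(t)-x_i(t^i_\ell)|\ge\sigma_ix_i(t)+\eta_i\bigr\},
\end{equation}
where $\inf\emptyset=\infty$. It holds the value $z_i(t)=x_i(t^i_\ell)$ on
$[t^i_\ell,t^i_{\ell+1})$ and applies
\begin{equation}\label{eq:inputs}
u_i=k_iz_i,\qquad v_{ij}=l_{ij}z_i\quad\text{for }(i,j)\in\mathcal E .
\end{equation}
We call the gains \emph{admissible} if
\begin{equation}\label{eq:gains}
\sigma_i,\eta_i\in(0,1),\qquad k_i>0,\qquad 0<l_{ij}\le\bar\beta_{ij}
\end{equation}
for all nodes and edges. This includes every choice allowed in \cite{HOOU}. Put
$K=\operatorname{diag}(k)$, $G=\operatorname{diag}(\sigma)$,
$H=\operatorname{diag}(\eta)$ and $L=[l_{ji}]_{i,j}$, again with zeros for
absent edges, so that $0\le L\le\bar B$. The closed loop is
\begin{equation}\label{eq:loop}
\dot x=f(x,z):=-(\uD+KZ)x+(I_n-X)(\bar B-LZ)x .
\end{equation}

Invariance of the unit cube is classical for the SIS model \cite{LY}, and for
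this controller it is \cite[Proposition~1]{HOOU}. We include a proof to keep
the paper self-contained.

\begin{proposition}\label{prop:cube}
For admissible gains and $x(0)\in[0,1]^n$, the closed loop has a unique
solution on $[0,\infty)$. It is piecewise $C^1$ and remains in $[0,1]^n$.
\end{proposition}

\begin{proof}
Fix $z\in[0,1]^n$, so that $\bar B-LZ\ge0$, and replace the last factor $x$ in
\eqref{eq:loop} by $|x|$. The modified field is locally Lipschitz, with
$\dot x_i>0$ if $x_i<0$ and $\dot x_i<0$ if $x_i>1$. Lemma~\ref{lem:scalar}
with $\gamma=c=0$, applied to $-x_i$ and $x_i-1$, keeps its solution in the
cube. This solution is therefore global, and it is the unique solution of
\eqref{eq:loop} for the given $z$. New samples thus lie in $[0,1]$, and the
argument restarts at each sampling time. These times do not accumulate: if
$C>0$ bounds all $|f_i|$ on $[0,1]^{2n}$, then \eqref{eq:trigger} gives
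$t^i_{\ell+1}\ge t^i_\ell+\eta_i/C$.
\end{proof}

\section{Stability analysis}\label{sec:stability}

We first recall the quantities that appear in \cite[Theorem~1]{HOOU}. Fix
$p\in\mathbb{R}^n_{>0}$ and $\epsilon>0$, let $V(x)=p^\T x$ and
$p_m^*=\min\{p_i:[w_m]_i=1\}$, and define
\begin{align}
s^\T&=p^\T(K+L)(I_n-G),\label{eq:s}\\
r^\T&=p^\T\{\bar B-\uD+(K+L)H\},\label{eq:r}\\
Q&=S+\tfrac12PL(I_n-G)(G+H),\label{eq:Q}\\
\W&=\{x\in\mathbb{R}^n:\ x^\T Qx\le(r+\epsilon\one)^\T x\},\label{eq:W}\\
\theta^*&=\sup\{p^\T x:\ x\in\W\}.\label{eq:problem}
\end{align}
The hypothesis of that theorem is
\begin{equation}\label{eq:original}
\theta^*\le p_m^*\bar d_m,\qquad m=1,\dots,M .
\end{equation}
We need two more constants:
\[
\theta=\max\{p^\T x:\ x\in\W\cap[0,1]^n\},\qquad c=\epsilon/\max_ip_i .
\]
Since $\W\cap[0,1]^n$ is compact and contains $0$, the maximum exists and
$0\le\theta\le\theta^*$.

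\begin{theorem}\label{thm:main}
For admissible gains and any $x(0)\in[0,1]^n$, the solution of \eqref{eq:sis}
under the controller \eqref{eq:trigger}, \eqref{eq:inputs} satisfies
\begin{equation}\label{eq:bound}
V(x(t))\le\max\{\theta,\ e^{-ct}V(x(0))\},\qquad t\ge0 .
\end{equation}
If $\theta\le p_m^*\bar d_m$ for all $m$, and in particular if
\eqref{eq:original} holds, then
\begin{equation}\label{eq:groups}
w_m^\T x(t)\le\max\{\bar d_m,\ e^{-ct}\|p\|_1/p_m^*\},
\qquad t\ge0,\quad m=1,\dots,M,
\end{equation}
so the control objective is achieved. More precisely, a threshold $\bar d_m>0$
is met at all times $t\ge c^{-1}\log\bigl(\|p\|_1/(p_m^*\bar d_m)\bigr)$, and
$w_m^\T x(t)\to0$ exponentially if $\bar d_m=0$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:cube}, $0\le x\le\one$ at all times. Put
$y=(I_n-G)x-\eta$. The rule \eqref{eq:trigger} ensures $z\ge y$. Hence
$f(x,z)\le f(x,y)$, because $K$, $L$, $I_n-X$ and $x$ are nonnegative. Also
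$Y\le I_n-G-H$, so
\[
\bar B-LY\ \ge\ L(I_n-Y)\ \ge\ L(G+H).
\]
Using $p^\T X=x^\T P$, $Y=(I_n-G)X-H$ and \eqref{eq:s}--\eqref{eq:Q}, we obtain
\begin{equation}\label{eq:chain}
\begin{aligned}
\dot V\le p^\T f(x,y)
 &=p^\T\{\bar B-\uD-(K+L)Y\}x-x^\T P(\bar B-LY)x\\
 &\le r^\T x-x^\T Sx-x^\T PL(G+H)x\\
 &\le r^\T x-x^\T Qx .
\end{aligned}
\end{equation}
If $V(x)>\theta$, then $x\notin\W$, and \eqref{eq:chain} gives
$\dot V\le-\epsilon\one^\T x\le-cV$. Lemma~\ref{lem:scalar} now yields
\eqref{eq:bound}. Finally, \eqref{eq:groups} follows from
$p_m^*w_m^\T x\le V(x)$ and $V(x(0))\le\|p\|_1$.
\end{proof}

\begin{remark}
Besides $x\in[0,1]^n$, the proof needs only the one-sided bound $z\ge y$ from
the sampling rule. If the nodes take their first samples at different times,
it therefore applies from the latest of these times onward.
\end{remark}

\section{Some discussions on the original statement}\label{sec:discussion}

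The proof of containment is now complete. Section~\ref{sec:convex} examines the
remaining assertion of \cite[Theorem~1]{HOOU}, and Section~\ref{sec:conserv}
compares the conditions on $\theta$ and $\theta^*$.

\subsection{On the convexity of the optimization problem}\label{sec:convex}

In \cite{HOOU}, strict convexity of \eqref{eq:problem} means that $x^\T Qx>0$
for all $x\neq0$. It is deduced there from the diagonal dominance of $Q$ by
columns. Such dominance places the eigenvalues of $Q$ in the right half-plane.
However, $Q$ need not be symmetric, and the quadratic form is governed by
$Q+Q^\T$. The following statement is what we can prove in its place.

\begin{proposition}\label{prop:convex}
Let the gains be admissible.
\begin{enumerate}
\item[(i)] If $\theta^*<\infty$, and in particular if \eqref{eq:original}
holds, then $Q+Q^\T$ is positive semidefinite, so \eqref{eq:problem} is a
convex problem.
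\item[(ii)] If $(Q-S)\one\le s$, and in particular if $Q$ is symmetric, then
\eqref{eq:problem} is strictly convex.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Suppose that $\xi^\T Q\xi<0$. After a small perturbation and possibly a
change of sign, we also have $p^\T\xi>0$. Then $\lambda\xi\in\W$ for all large
$\lambda$, so $\theta^*=\infty$.

(ii) The matrix $N=Q-S$ is nonnegative. Its $i$th column sum is
$\frac12(\sigma_i+\eta_i)(1-\sigma_i)[p^\T L]_i<s_i$. Its $i$th row sum is at
most $s_i$ by assumption, and this is automatic if $Q$ is symmetric. From
$x_ix_j\ge-\frac12(x_i^2+x_j^2)$ we get $x^\T Nx>-x^\T Sx$ for $x\ne0$.
\end{proof}

Thus \eqref{eq:original} can still be checked by convex programming for every
admissible choice of gains. If $Q+Q^\T$ is not positive semidefinite, the
condition fails; otherwise \eqref{eq:problem} is convex. The next example shows
that (i) needs its hypothesis and cannot be improved to strict convexity. It
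also justifies our reading of zero thresholds.

\begin{example}\label{ex:two}
Let $n=2$, $\mathcal E=\{(1,1),(2,2),(1,2)\}$ and $\epsilon=5$. For $b>0$, take
\[
p=\begin{bmatrix}5\\1\end{bmatrix},\qquad K=I_2,\qquad G=H=\tfrac12I_2,\qquad
L=\bar B=\begin{bmatrix}1&0\\b&1\end{bmatrix}.
\]
These gains are admissible, and they meet the constraints of \cite{HOOU} when
the upper bounds there are set equal to the gains. From
\eqref{eq:s}--\eqref{eq:Q},
\[
4x^\T Qx=(25+2b)x_1^2+bx_1x_2+5x_2^2,\qquad
r+\epsilon\mathsf 1_2=
\begin{bmatrix}15+\frac32b-5\ud_1\\ 7-\ud_2\end{bmatrix}.
\]
\begin{enumerate}
\item[(a)] \emph{The problem need not be convex.} Let $b=100$, with any $\ud$.
The form $4x^\T Qx$ equals $-275$ at $\xi=[-1,10]^\T$, equals $-150$ at
$\xi'=[1,-5]^\T$, and equals $125$ at $\xi+\xi'$. For large $\lambda$, the set
$\W$ therefore contains $\lambda\xi$ and $\lambda\xi'$ but not their midpoint.
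Since $p^\T\xi=5$, we also have $\theta^*=\infty$.

\item[(b)] \emph{Condition \eqref{eq:original} does not imply strict
convexity.} Let $b=50$ and $\ud=[17,6]^\T$. Then $4x^\T Qx=5(p^\T x)^2$ and
$r+\epsilon\mathsf 1_2=p$, so $\W$ is the strip $0\le p^\T x\le4/5$. The value
$\theta^*=4/5$ is attained on a whole line, and \eqref{eq:original} holds with
$M=1$, $w_1=[1,0]^\T$ and $\bar d_1=4/25$.

\item[(c)] \emph{Zero thresholds need not be met in finite time.} Let $b=50$
and $\ud=[18,7]^\T$. Now $\W$ is the line $p^\T x=0$, so $\theta^*=0$ and
\eqref{eq:original} holds with all $\bar d_m=0$. But
$\dot x_i\ge-(\ud_i+1)x_i$, so a trajectory with positive initial entries has
$w_m^\T x(t)>0$ for all $t$.
\end{enumerate}
\end{example}

\subsection{On the conservativeness of the original condition}
\label{sec:conserv}

The hypothesis of Theorem~\ref{thm:main} is strictly weaker than
\eqref{eq:original}. In Example~\ref{ex:two}(a), choose $\ud=[33,7]^\T$, so
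that $r+\epsilon\mathsf 1_2=0$. Since $x^\T Qx>0$ for nonzero $x\ge0$, we have
$\theta=0$, whereas $\theta^*=\infty$.

The difference matters for \cite[Lemma~2]{HOOU}, on which the design of the
event-triggering gains in that paper rests. For $\tilde r\ge r$ and
$0<\tilde s\le s$, the lemma replaces $\W$ in \eqref{eq:problem} by the bounded
set
\[
\W_e=\{x\in\mathbb{R}^n:\
 x^\T\operatorname{diag}(\tilde s)\,x\le(\tilde r+\epsilon\one)^\T x\}.
\]
Its proof uses the inclusion $\W\subseteq\W_e$, which fails in
Example~\ref{ex:two} because $\W$ is unbounded. For $x\ge0$, however,
$x^\T\operatorname{diag}(\tilde s)\,x\le x^\T Qx$ and
$r^\T x\le\tilde r^\T x$. Hence $\W\cap[0,1]^n\subseteq\W_e$ and
$\theta\le\max_{x\in\W_e}p^\T x$. The conclusion of the lemma thus follows from
Theorem~\ref{thm:main}, with the same reading of zero thresholds.

\section{Conclusions and future works}\label{sec:conclusion}

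We derived the containment result of \cite{HOOU} from the entrywise estimate
\eqref{eq:chain} and a scalar integration. Under a weaker hypothesis, the proof
gives an explicit time for positive thresholds and exponential convergence for
zero thresholds. The accompanying assertion of strict convexity is false in
general and is not needed, while convexity does follow from the original
hypothesis.

Two questions remain for future work:
\begin{itemize}
\item The second line of \eqref{eq:chain} has the matrix $S+PL(G+H)$ in place
of $Q$. It would be useful to know how much this sharper bound can enlarge the
event-triggering gains in a tractable design.
\item Since only a lower bound on the held samples is used, the argument may
extend to periodic or delayed measurements.
\end{itemize}

\end{document}
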